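# Linear convergence of the stochastic recursive gradient method for weakly convex sums, with matching complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Wang and Guo proved that SARAH-I, the last-iterate SARAH method with importance sampling, converges linearly under the restricted secant inequality (RSI). Their theorem needs convex components and inner loops of length at least of order $\kappa^3$. We extend it to $L$-smooth, $\tau$-weakly convex components, assuming RSI with constant $\nu\le\tau$ and a convex solution set. Put $\kappa=L/\nu$ and $\kappa_\tau=\tau/\nu$. For convex components, SARAH-I converges linearly for every inner loop length with a step size of order $1/L$. For weakly convex components it improves the known complexity bounds. With one damping term it needs $\mathcal O\big((n+\kappa+n^{2/3}\kappa^{1/3}\kappa_\tau^{2/3})\log\frac{L}{\tau\varepsilon}\big)$ component gradients. We also prove a lower bound for all randomized algorithms in high dimension. When $\kappa_\tau$ exceeds an absolute constant and $\varepsilon$ is small, it shows that the damped method is optimal for $\tau\ge L/n$, and that a proximal scheme of complexity $\mathcal O(\sqrt{n\kappa\kappa_\tau}\log\frac1\varepsilon)$ is optimal for $\tau\le L/n$.

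**Keywords:** Stochastic recursive gradient, restricted secant inequality, weak convexity, linear convergence, lower bound

## 1 Introduction

We consider the finite-sum problem

$$\min_{w\in\mathbb R^d}\ P(w)=\frac1n\sum_{i=1}^n f_i(w). \tag{1}$$

Let $P^*$ be its optimal value and $W^*$ its solution set, assumed nonempty and convex. Write $w^{proj}$ for the projection of $w$ onto $W^*$, and $r(w)=\|w-w^{proj}\|$. The *restricted secant inequality* with constant $\nu>0$ is

$$\langle\nabla P(w),w-w^{proj}\rangle\ge\nu\, r(w)^2\qquad\text{for all }w. \tag{RSI}$$

It implies neither convexity nor uniqueness of the minimizer. A random point $\hat w$ is *$\varepsilon$-accurate* if $\mathbb E\,r(\hat w)^2\le\varepsilon\, r(\tilde w_0)^2$, where $\tilde w_0$ is the starting point and $\varepsilon\le1/2$.

SARAH [2] updates its gradient estimate recursively and restarts from a random inner iterate. Liu, Wang and Guo [1] analyzed SARAH-I, which restarts from the last iterate and allows importance sampling. For convex $L$-smooth components satisfying RSI, their theorem gives at best $\mathcal O((n+\kappa^3)\log\frac1\varepsilon)$ component gradients, where $\kappa=L/\nu$. For strongly convex $P$, Li, Ma and Giannakis [3] reduced $\kappa^3$ to $\kappa^2$, and to $\kappa$ if every $f_i$ is strongly convex.

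A function $f$ is *$\tau$-weakly convex* if $f+\frac\tau2\|\cdot\|^2$ is convex. We take $\nu\le\tau\le L$ and put $\kappa_\tau=\tau/\nu$. Convex components are covered by $\kappa_\tau=1$, and arbitrary smooth components by $\kappa_\tau=\kappa$.

The best variance-reduction guarantee we know for this class passes through the Polyak–Łojasiewicz (PL) inequality. Weak convexity gives $P-P^*\le\|\nabla P\|r+\frac\tau2r^2$, so RSI implies PL with constant $\nu^2/(3\tau)$. The analysis of PAGE by Condat and Richtárik [4] then gives the third row below. Logarithms are omitted.

| Method | Components | Complexity |
|---|---|---|
| SARAH-I [1] | convex | $n+\kappa^3$ |
| Last-iterate SARAH [3] | convex, $P$ strongly convex | $n+\kappa^2$ |
| PAGE [4] | weakly convex | $n+\kappa\kappa_\tau+\kappa_\tau^{3/2}\sqrt{n\kappa}$ |
| SARAH-I, this paper | weakly convex | $n+\kappa+\min\{\kappa_\tau\sqrt{n\kappa},\ n^{3/4}\kappa^{1/4}\kappa_\tau^{3/4}\}$ |
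| Damped SARAH-I, this paper | weakly convex | $n+\kappa+n^{2/3}\kappa^{1/3}\kappa_\tau^{2/3}$ |

Tight bounds are known for several neighboring classes. Peng, Tang and Jia [5] determined the complexity of smooth PL sums. Katyusha [6] attains $n+\sqrt{n\kappa}$ on strongly convex sums of convex components, in line with [7]. For one function satisfying RSI and only an upper error bound, the optimal order is $\kappa^2$ [8]. These results do not determine the complexity of the class studied here.

**Contributions**

1) We prove linear convergence of SARAH-I under RSI with weakly convex components (Theorem 2). In the convex setting of [1], every inner loop length is allowed, and the admissible step size grows from order $1/(\kappa^2L)$ to order $1/L$.

2) We show that a damping term of size $\eta\tau$, where $\eta$ is the step size, gives the last row of the table (Corollary 2). For $\tau\le L/n$ we give a faster proximal scheme (Theorem 3).

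3) We prove a matching lower bound for all randomized algorithms (Theorem 4). For $\kappa_\tau$ above an absolute constant, small $\varepsilon$ and unrestricted dimension, this determines the joint dependence on $n,L,\tau,\nu,\varepsilon$ up to an absolute factor.

**Organization** Section 2 describes the method and bounds its gradient error. Section 3 proves linear convergence. Section 4 treats nearly convex sums, Section 5 proves the lower bound, and Section 6 concludes. Throughout, $\lesssim$, $\gtrsim$ and $\mathcal O$ hide absolute constants only.

## 2 The SARAH-I method with damping

Let $Q=(q_1,\dots,q_n)$ be a sampling distribution with all $q_i>0$, and put
$$\Delta_i(w,w')=\frac{\nabla f_i(w)-\nabla f_i(w')}{nq_i}.$$
We use the estimate

$$v_t=v_{t-1}+\Delta_{i_t}(w_t,w_{t-1})+\beta\big(v_0+\Delta_{i_t}(w_{t-1},w_0)-v_{t-1}\big). \tag{2}$$

For $\beta=0$ this is exactly SARAH-I. Mixing a recursive estimate with an unbiased one is a known device [9, 10]. Here the unbiased one is that of SVRG.

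**Algorithm 1** SARAH-I with damping $\beta$

Parameters: loop length $m$, step size $\eta$, damping $\beta$, initial point $\tilde w_0$. For $k=1,2,\dots$:

1. Set $w_0=\tilde w_{k-1}$, $v_0=\nabla P(w_0)$ and $w_1=w_0-\eta v_0$.
2. For $t=1,\dots,m-1$, draw $i_t\sim Q$ independently, compute $v_t$ by (2), and set $w_{t+1}=w_t-\eta v_t$.
3. Set $\tilde w_k=w_m$.

An epoch costs at most $n+3m$ component gradients. We recall the result to be improved.

**Theorem 1** (Theorem 3 of [1]) *Let the $f_i$ be convex and $L'$-smooth, let RSI hold, and put $L=\max_iL'/(nq_i)$. For $\beta=0$ and $\eta\le1/L$, each epoch multiplies $\mathbb E\,r^2$ by at most*
$$(1-2\nu\eta)^m+\frac{\eta^{1/2}L^{3/2}}{\nu}+\frac{2\eta L^3}{\nu^2}+\frac{\eta L^2}{2\nu}.$$

This factor is below one only if $\eta L<1/(2\kappa^2)$ and $m>\kappa^3/\sqrt2$. We work under the following weaker hypothesis.

**Assumption 1** *Each $f_i/(nq_i)$ has an $L$-Lipschitz gradient and is $\tau$-weakly convex. The set $W^*$ is nonempty and convex, RSI holds, and $0<\nu\le\tau\le L$.*

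By averaging, $P$ is $L$-smooth and $\tau$-weakly convex. The hypotheses of Theorem 1 give Assumption 1 with $\tau=\nu$.

In Sections 2 and 3 we assume $0\le\beta\le\eta\tau$ and write

$$h=\eta L,\quad s=\eta\tau m,\quad \mu=\max\{1,\beta m\},\quad H=\frac m\mu,\quad a=\frac{\eta m}{1+s},\quad \chi=h(1+s)\mu .$$

Then $\beta\le h\le\chi$, $\mu\le1+s$, $\beta H\le1$ and $a\le\min\{\eta m,1/\tau\}$.

Fix an epoch and condition on $w_0$. For the analysis, define $v_m$ by (2) with one extra sample. Put $g_t=\nabla P(w_t)$, $e_t=v_t-g_t$, $\Delta_t=\Delta_{i_t}(w_t,w_{t-1})$ and
$$\xi_t=\Delta_{i_t}(w_{t-1},w_0)-(g_{t-1}-g_0),\qquad \zeta_t=\Delta_t-(g_t-g_{t-1})+\beta\xi_t .$$
Both $\xi_t$ and $\zeta_t$ have mean zero given $i_1,\dots,i_{t-1}$, and

$$v_t=v_{t-1}+\Delta_t+\beta(\xi_t-e_{t-1}),\qquad e_t=(1-\beta)e_{t-1}+\zeta_t,\qquad e_0=0. \tag{3}$$

We use the sums
$$S=\sum_{t=0}^{m-1}\mathbb E\|v_t\|^2,\quad \mathcal E=\sum_{t=0}^{m-1}\mathbb E\|e_t\|^2,\quad V=\sum_{t=1}^m\mathbb E\|\zeta_t\|^2,\quad \Xi=\beta^2\sum_{t=1}^m\mathbb E\|\xi_t\|^2,$$
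and set $D=\eta S+a\|g_0\|^2$. Orthogonality of the $\zeta_t$ gives $\mathcal E\le HV$ and $\mathbb E\|e_m\|^2\le V$.

**Lemma 1** (Lemma 2.1 of [4]) *If $f$ is $L$-smooth and $\tau$-weakly convex with $\tau\le L$, then*
$$\|\nabla f(w)-\nabla f(w')\|^2\le(L-\tau)\langle\nabla f(w)-\nabla f(w'),w-w'\rangle+L\tau\|w-w'\|^2.$$

The inner product is at least $-\tau\|w-w'\|^2$. Hence

$$\|\Delta_i(w,w')\|^2\le L\langle\Delta_i(w,w'),w-w'\rangle+2L\tau\|w-w'\|^2. \tag{4}$$

**Lemma 2** *Under Assumption 1, if $h\le1/2$, then for $1\le t\le m$,*
$$\mathbb E\|v_t\|^2+\frac1h\mathbb E\|\Delta_t\|^2\le(1+5\eta\tau)\mathbb E\|v_{t-1}\|^2+2\beta\,\mathbb E\|e_{t-1}\|^2+2\beta^2\mathbb E\|\xi_t\|^2 .$$

*Proof* Expand $\|v_t\|^2$ using (3). Since $w_t-w_{t-1}=-\eta v_{t-1}$, inequality (4) gives
$$2\langle v_{t-1},\Delta_t\rangle\le-\tfrac2h\|\Delta_t\|^2+4\eta\tau\|v_{t-1}\|^2.$$
The term $2\beta\langle v_{t-1},\xi_t-e_{t-1}\rangle$ has expectation at most $\beta\,\mathbb E(\|v_{t-1}\|^2+\|e_{t-1}\|^2)$. The remaining square has expectation at most $2\mathbb E\|\Delta_t\|^2+2\beta^2\mathbb E(\|\xi_t\|^2+\|e_{t-1}\|^2)$. Add these bounds and use $\beta\le\eta\tau\le h\le1/2$. ∎

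**Lemma 3** *Under Assumption 1, if $h$ is below a sufficiently small absolute constant, then*
$$a(V+\Xi)\lesssim\chi D,\qquad \eta\,\mathcal E\lesssim\chi D .$$

*Proof* Summing Lemma 2 gives $\sum_t\mathbb E\|\Delta_t\|^2\le h(5D/a+2V+2\Xi)$. Therefore

$$V\le2\sum_t\mathbb E\|\Delta_t\|^2+2\Xi\lesssim hD/a+hV+\Xi. \tag{5}$$

Average (4) over $i$ and use Young's inequality and $\tau\le1/a$. This gives
$$\mathbb E\|\xi_{t+1}\|^2\le La\,\mathbb E\|g_t-g_0\|^2+\frac{3L}a\,\mathbb E\|w_t-w_0\|^2 .$$
Here $g_t=v_t-e_t$ and $\mathbb E\|w_t-w_0\|^2\le\eta^2mS$. Thus
$$\Xi\lesssim\beta^2La\big(S+HV+m\|g_0\|^2\big)+\beta^2L\eta^2m^2S/a\lesssim hV+h(\beta m)^2D/a,$$
where we used $\beta^2LaH\le\beta La\le h$ and $a\le\eta m$. Insert this in (5) and absorb $hV$ to get $V+\Xi\lesssim h\mu^2D/a$. Both claims follow, because $\mu\le1+s$ and $\eta H/a=(1+s)/\mu$. ∎

## 3 SARAH-I for Weakly Convex Optimization

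Put $u_t=w_t-w_t^{proj}$. The bias of $v_t$ enters the distance recursion through $\mathbb E\langle e_t,u_t\rangle$. For a fixed reference point and $\beta=0$, this term is computed in [11]. The next lemma allows the projection to move.

**Lemma 4** *Under the hypotheses of Lemma 3,*
$$\eta\tau\sum_{t=0}^{m-1}\big|\mathbb E\langle e_t,u_t\rangle\big|\lesssim\frac s\mu\sqrt\chi\,D .$$

*Proof* The vector $u_t$ is determined before $i_t$ is drawn. By (3),
$$\mathbb E\langle e_t,u_t\rangle=(1-\beta)\big(\mathbb E\langle e_{t-1},u_{t-1}\rangle+\mathbb E\langle e_{t-1},u_t-u_{t-1}\rangle\big).$$
The map $w\mapsto w-w^{proj}$ is nonexpansive, so $\|u_t-u_{t-1}\|\le\eta\|v_{t-1}\|$. Unrolling the recursion gives $\sum_t|\mathbb E\langle e_t,u_t\rangle|\le H\eta\sqrt{S\mathcal E}$. Now use Lemma 3 and $\eta\tau H=s/\mu$. ∎

**Lemma 5** *Let $m'=\lceil a/\eta\rceil\le m$ and $S'=\sum_{t=m-m'}^{m-1}\mathbb E\|v_t\|^2$. Under the hypotheses of Lemma 3,*
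$$a\,\mathbb E\|g_m\|^2\le12\eta S'+\mathcal O(\chi D).$$

*Proof* For $m-m'\le t<m$, summing Lemma 2 from $t+1$ to $m$ gives
$$\mathbb E\|v_m\|^2\le\mathbb E\|v_t\|^2+5\eta\tau S'+2V+2\Xi.$$
Averaging over these $t$ yields $\mathbb E\|v_m\|^2\le6\eta S'/a+2V+2\Xi$. Finally, $\mathbb E\|g_m\|^2\le2\mathbb E\|v_m\|^2+2V$. Apply Lemma 3. ∎

We measure progress by
$$J(w)=\tau\,r(w)^2+P(w)-P^*,\qquad \Phi(w)=J(w)+\frac a{100}\|\nabla P(w)\|^2 .$$

**Theorem 2** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 1 holds, $m\ge1$, $0\le\beta\le\eta\tau$, and*
$$\alpha:=\min\Big\{\Big(1+\frac s\mu\Big)\sqrt\chi,\ \kappa_\tau\chi\Big\}\le\frac1{C_0}.$$
*Then Algorithm 1 satisfies $\mathbb E\,\Phi(\tilde w_k)\le\sigma\,\mathbb E\,\Phi(\tilde w_{k-1})$, where*
$$\sigma=\frac{e^{-\eta\nu m/2}+C_0\alpha}{1+C_0\alpha}<1 .$$
*Consequently, $\mathbb E\,r(\tilde w_k)^2\le2(L/\tau)^2\sigma^k\,r(\tilde w_0)^2$.*

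*Proof* Since $\alpha\le1$, we have $h\le\chi\le\alpha$. For large $C_0$, the preceding lemmas therefore apply and $h\le1/6$. Smoothness and RSI give
$$P(w_{t+1})\le P(w_t)-\frac\eta2\|g_t\|^2-\frac\eta2(1-h)\|v_t\|^2+\frac\eta2\|e_t\|^2,$$
$$r(w_{t+1})^2\le\|u_t-\eta v_t\|^2\le(1-2\eta\nu)\|u_t\|^2-2\eta\langle e_t,u_t\rangle+\eta^2\|v_t\|^2 .$$
Weak convexity gives $P(w_t)-P^*\le\langle g_t,u_t\rangle+\frac\tau2\|u_t\|^2$, and so
$$J(w_t)\le2\tau\|u_t\|^2+\frac{\|g_t\|^2}{2\tau}.$$
Combining these three inequalities with $\nu\le\tau$ and $\eta\tau\le h$, we obtain

$$\mathbb EJ(w_{t+1})\le\Big(1-\frac{\eta\nu}2\Big)\mathbb EJ(w_t)-\frac\eta4\mathbb E\|v_t\|^2+b_t, \tag{6}$$

where
$$b_t=\frac\eta2\mathbb E\|e_t\|^2+\eta\tau\Big(-2\,\mathbb E\langle e_t,u_t\rangle-\nu\,\mathbb E\|u_t\|^2\Big)_+ .$$
The positive part is at most $2|\mathbb E\langle e_t,u_t\rangle|$, and also at most $\mathbb E\|e_t\|^2/\nu$. Lemmas 3 and 4 thus give $\sum_{t<m}b_t\lesssim\alpha D$.

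We use (6) twice. First, unroll it. The last $m'$ steps have weights at least $1-a\nu/2\ge1/2$, so the negative terms contribute at most $-\eta S'/8$. By Lemma 5, for an absolute constant $C$,

$$\mathbb E\,\Phi(w_m)\le e^{-\eta\nu m/2}\,\Phi(w_0)+C\alpha D. \tag{7}$$

Second, replace $1-\eta\nu/2$ by $1$ and sum. Lemma 5 and $S'\le S$ give

$$\mathbb E\,\Phi(w_m)\le J(w_0)-\Big(\frac14-\frac{12}{100}\Big)\eta S+C\alpha D\le\Phi(w_0)-\frac D{100}+C\alpha D. \tag{8}$$

If $C_0\ge200C$, then (8) gives $D\le200(\Phi(w_0)-\mathbb E\,\Phi(w_m))$. Substituting this in (7) proves the contraction. The distance bound follows from $\tau r^2\le\Phi\le2(L^2/\tau)r^2$. ∎

Unlike Theorem 1, the contraction is in $\Phi$, so the distance bound has a prefactor. It affects the complexity only through a logarithm.

**Corollary 1** *Let each $f_i/(nq_i)$ be convex and $L$-smooth, and let RSI hold with $\nu\le L$. For every $m\ge1$ and $0<\eta\le1/(2C_0L)$, SARAH-I satisfies*
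$$\mathbb E\,r(\tilde w_k)^2\le2\max\{\kappa,\eta Lm\}^2\Big(1-\tfrac18\min\{1,\eta\nu m\}\Big)^k r(\tilde w_0)^2 .$$

*Proof* Apply Theorem 2 with $\beta=0$ and with both $\nu$ and $\tau$ replaced by $\min\{\nu,1/(\eta m)\}$. Then $s=\min\{1,\eta\nu m\}$ and $\alpha\le2h$. Hence $\sigma\le(1+e^{-s/2})/2\le1-s/8$. ∎

For the complexity bounds, put $n_\tau=n\tau/L$ and
$$\Lambda_0=\min\big\{n_\tau,\ \max\{n_\tau^{1/4},(n/\kappa)^{1/2}\}\big\},\qquad \Lambda_1=\min\{n_\tau,\ n_\tau^{1/3}\}.$$

**Corollary 2** *Suppose that Assumption 1 holds. Take $(\beta,\Lambda)=(0,\Lambda_0)$ or $(\eta\tau,\Lambda_1)$, and*
$$m=n,\qquad \eta=\frac{c}{\nu n}\log(1+\Lambda/\kappa_\tau),$$
*with a sufficiently small absolute constant $c$. Then Algorithm 1 finds an $\varepsilon$-accurate point with*

$$\mathcal O\Big(n+\frac{n\log(L/(\tau\varepsilon))}{\log(1+\Lambda/\kappa_\tau)}\Big) \tag{9}$$

*component gradients. In particular, the last two rows of the table hold with the factor $\log\frac L{\tau\varepsilon}$.*

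*Proof* Put $x=\Lambda/\kappa_\tau$ and $y=\log(1+x)/x\le(1+x)^{-1/2}$. Then $s=cy\Lambda$ and $h=s/n_\tau$. There are three cases.

- If $\beta=\eta\tau$, then $s/\mu\le1$ and $\alpha^2\lesssim(s+s^3)/n_\tau\lesssim cy$.
- If $\beta=0$ and $\Lambda_0\le n_\tau^{1/4}$, then $\alpha^2\lesssim(s+s^4)/n_\tau\lesssim cy$.
- Otherwise $\beta=0$ and $1<\Lambda_0\le(n/\kappa)^{1/2}$, so $\alpha\le(s+s^2)\kappa/n\lesssim cy$.

For small $c$, both $C_0\alpha$ and $e^{-\eta\nu m/2}$ are thus at most $\omega=(1+x)^{-c/2}$. Hence $\sigma\le2\omega/(1+\omega)\le\sqrt\omega$, which proves (9). The table entries follow from $1/\log(1+x)\le1+1/x$. ∎

## 4 A Proximal Scheme for Nearly Convex Optimization

When $\tau<L/n$, the term $\kappa$ dominates Corollary 2, and acceleration helps. We use the following result of Allen-Zhu [6, Theorem 2.1]. Consider an average of $n$ convex $L$-smooth functions plus a $\tau$-strongly convex quadratic. From any point, Katyusha reduces the expected objective gap by any fixed factor with $\mathcal O(n+\sqrt{nL/\tau})$ component gradients. We remove the bias of the inexact proximal point by the multilevel device used in [12].

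**Theorem 3** *Suppose that Assumption 1 holds with uniform sampling and $\tau\le L/n$. Then an $\varepsilon$-accurate point can be found with $\mathcal O\big(\sqrt{n\kappa\kappa_\tau}\log\frac L{\tau\varepsilon}\big)$ component gradients in expectation.*

*Proof* Keep a pair $(z,w)$, initially $(\tilde w_0,\tilde w_0)$. The function $F_z=P+\tau\|\cdot-z\|^2$ is the average of the convex functions $f_i+\frac\tau2\|\cdot-z\|^2$, plus $\frac\tau2\|\cdot-z\|^2$. Let $y$ be its minimizer and put $\Gamma=F_z(w)-F_z(y)$.

Successive Katyusha runs from $w$ give points $y_0,y_1,\dots$ with
$$\mathbb E[F_z(y_j)-F_z(y)]\le c\,4^{-j}\Gamma,$$
where $c$ is a small absolute constant. Reaching $y_j$ costs $\mathcal O((j+1)\sqrt{nL/\tau})$. Draw $I\ge1$ independently with $\Pr(I=j)=2^{-j}$, stop at $y_I$, and set
$$w^+=y_0,\qquad z^+=y_0+2^I(y_I-y_{I-1}).$$
The expected cost is $\mathcal O(\sqrt{nL/\tau})$. Strong convexity gives $\mathbb E\|y_j-y\|^2\le2c\,4^{-j}\Gamma/\tau$. It follows that
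$$\mathbb Ez^+=y,\qquad \mathbb E\|z^+-y_0\|^2+\mathbb E\|z^+-y\|^2\lesssim c\,\Gamma/\tau .$$

We have $z-y=\nabla P(y)/(2\tau)$. Convexity of $r$ and RSI give $r(z)\ge(1+\frac\nu{2\tau})r(y)$, and hence $r(y)^2\le(1-\frac\nu{2\tau})r(z)^2$. Also,
$$\mathbb E\,r(z^+)^2\le r(y)^2+\mathbb E\|z^+-y\|^2,\qquad F_{z^+}(y_0)\le F_z(y_0)+\tau\|z^+-y_0\|^2.$$
Let $\Psi=\tau r(z)^2+F_z(w)-P^*$. Since $F_z(y)\le F_z(z^{proj})$, we have $\Psi\le2\tau r(z)^2+\Gamma$. For small $c$,
$$\mathbb E\Psi^+\le\Psi-\frac\nu2r(z)^2-\frac\Gamma2\le\Big(1-\frac1{4\kappa_\tau}\Big)\Psi .$$
Initially $\Psi\le2L\,r(\tilde w_0)^2$. So $z$ is $\varepsilon$-accurate after $\mathcal O(\kappa_\tau\log\frac L{\tau\varepsilon})$ steps. ∎

## 5 A Lower Bound for Weakly Convex Optimization

A query $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. Algorithms may be randomized and may choose indices and points adaptively. The starting point is $0$. Apart from the problem parameters, the notation of this section is local.

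Chains with flat regions and random rotations come from [7, 13]. Geometrically shrinking stages, each hidden across all components, appear in [5]. Our instance must in addition have weakly convex components and satisfy RSI with a convex solution set. All functions below have locally Lipschitz gradients, and Hessian bounds hold almost everywhere.

### 5.1 The hard instance

Fix $\lambda\in(0,1)$ and $\delta\in(0,1/4]$, and put $\theta=\delta\lambda$. Fix an integer $M\ge1$ and a real $\gamma\ge1$, at least one of which equals $1$. Define
$$\pi(s)=\frac19\int_{-\infty}^s(3-|t+2|)_+\,dt,\qquad \psi(s)=\pi(8s-7),$$
$$\ell(s)=\gamma\,\pi(s/\gamma),\qquad \hat\pi(s)=\int_{-\infty}^s\min\{\ell'(t),2\pi'(t)\}\,dt .$$
These functions are nondecreasing and have the following properties.

- $\pi=1$ on $[1,\infty)$, and $1-\pi(s)=(1-s)^2/18$ on $[-2,1]$.
- $\psi=0$ on $(-\infty,\frac14]$, $\psi(\frac12)=\frac29$, and $\psi=1$ on $[1,\infty)$. Also $\psi'(s)\gtrsim1-s$ on $[\frac12,1]$.
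- $0\le\hat\pi\le2$, $\hat\pi$ is constant on $[1,\infty)$, and $\hat\pi'(s)\gtrsim1-s$ on $[-2,1]$.
- $\hat\pi-\ell$ is constant on $[-\frac14,\frac14]$. If $\gamma=1$, then $\hat\pi=\ell=\pi$.

A *stage* has scalar coordinates $y$, $z$ and $x_{il}=\theta\xi_{il}/\sqrt{nM}$, for $i\le n$ and $l\le M$. Progress in $y$ opens access to $n$ chains of length $M$, one per component. The coordinate $z$ keeps the solution set close, but remains hidden from the algorithm.

Choose a smooth nonincreasing $\varphi\le5$ with $\varphi(y)=\lambda+1-y$ for $y\ge-2$ and $|\varphi'|,|\varphi''|\lesssim1$. Define the compact convex sets
$$\mathcal S_x=\Big\{x:\ \xi_{i1}=1,\ \ \xi_{il}\le1,\ \ \xi_{il}-\xi_{i,l+1}\le\tfrac1{2M}\Big\},$$
$$B=[-1,1]\times[-\theta,5\delta],\qquad \mathcal S_p=\{(y,z)\in B:\ z\ge\delta\varphi(y)\}.$$
Let $d_x,d_B,d_p$ be the distances to these sets. Every point of $\mathcal S_x$ has all $\xi_{il}\ge1/2$.

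For $y<1$, put $Z=\psi\big(z/(\delta\varphi(y))\big)$ and
$$Y=1-(1-\pi(y))(1-Z),\qquad G=1-(1-\psi(y))(1-Z).$$
For $y\ge1$, put $Y=G=1$. Further, let
$$A=1-\psi(36d_x^2/\theta^2),\qquad C=\frac1{1+d_p^2/\theta^2},$$
$$X=\frac{\theta^2}n\sum_i\hat\pi(\xi_{i1}),\qquad N_i=\theta^2\Big(\ell(\xi_{i1})-\frac1n\sum_{i'}\ell(\xi_{i'1})\Big).$$
We also need the convex penalties
$$R=d_B^2+\frac{\theta^2}{nM}\sum_{i,l}(\xi_{il}-1)_+^2+\frac{\theta^2}n\sum_i(-1-\xi_{i1})_+^2,$$
$$H_i=\theta^2M\sum_{l<M}\Big(\xi_{il}-\xi_{i,l+1}-\frac1{2M}\Big)_+^2+\theta^2\gamma\,(-1-\xi_{i1}/\gamma)_+^2 .$$

Take $K$ stages. The actual variables of stage $j$ are $\lambda^j(x,y,z)$, and a superscript $j$ means evaluation at that stage. With $A^0=1$, set

$$F_i=\sum_{j=1}^K\lambda^{2j}\Big[R^j+H_i^j-A^{j-1}Y^j-G^jX^j-\psi(y^j)N_i^j-\lambda^2A^jC^j\Big]. \tag{10}$$

The terms $N_i$ cancel in $F=\frac1n\sum_iF_i$. Let $\mathcal S=\prod_j\lambda^j(\mathcal S_x\times\mathcal S_p)$.

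### 5.2 Curvature and the secant inequality

**Lemma 6** *Put $\tau_0=\delta^{-2}+\theta^2\gamma$. Each $F_i$ is $\mathcal O(\tau_0)$-weakly convex and $\mathcal O(\tau_0+nM^2/\gamma)$-smooth.*

*Proof* The scaling in (10) preserves Hessians, and each stage occurs in at most two summands. It suffices to treat one bracket, with lengths measured in units of $\lambda^j$.

For $y<1$, the derivatives of order $k=0,1,2$ of $1-\pi(y)$ and $1-\psi(y)$ are $\mathcal O(\varphi^{2-k})$. Those of $Z$ are $\mathcal O((\delta\varphi)^{-k})$. So those of $Y$ and $G$ are $\mathcal O(\delta^{-k})$.

The derivatives of order $k$ of $A^j$ and $C^j$ are $\mathcal O(\theta^{-k})$. In the present units, those of $A^{j-1}$ are $\mathcal O((\lambda/\theta)^k)=\mathcal O(\delta^{-k})$. Thus $A^{j-1}Y^j$ and $\lambda^2A^jC^j$ have Hessians $\mathcal O(\delta^{-2})$.

The Hessian of $R$ is $\mathcal O(M)$. The first term of $H_i$ has Hessian $\mathcal O(nM^2)$ and is absent unless $\gamma=1$. Every summand of $R$ and $H_i$ is convex.

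For the other terms we use the following observation. Let $g(y,z)\in[0,1]$ have a $b$-Lipschitz gradient, so that $\|\nabla g\|^2\le2bg$. Put
$$\Omega_g(s,y,z)=-g(y,z)\pi(s)+(-1-s)_+^2 .$$
Its second derivative in a direction $(t,p)\in\mathbb R\times\mathbb R^2$ is
$$-\pi\,\nabla^2g[p,p]-2\pi'\langle\nabla g,p\rangle t+(2\cdot\mathbf 1_{s<-1}-g\pi'')t^2 .$$
For $s<1$, the coefficient of $t^2$ is at least $g/9$, and $\pi'\le1/3$. For $s>1$, the last two terms vanish. Completing the square bounds the expression below by $-3b\|p\|^2$. Hence $\Omega_g$ is $3b$-weakly convex however $s$ is rescaled.

Now write
$$-GX-\psi(y)N_i=-\psi(y)\theta^2\ell(\xi_{i1})-(G-\psi(y))X-\psi(y)X',\qquad X'=\frac{\theta^2}n\sum_{i'}(\hat\pi-\ell)(\xi_{i'1}).$$
The first term and the last term of $H_i$ add up to $\theta^2\gamma\,\Omega_\psi(\xi_{i1}/\gamma,y,z)$. This is $\mathcal O(\theta^2\gamma)$-weakly convex, with Hessian $\mathcal O(\theta^2\gamma+nM/\gamma)$.

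If $\gamma=1$, then $X'=0$. The second term and the last term of $R$ add up to $\frac{\theta^2}n\sum_{i'}\Omega_{G-\psi}(\xi_{i'1},y,z)$. This is $\mathcal O(1)$-weakly convex, with Hessian $\mathcal O(nM)$.

If $M=1$, then $X$ and $X'$ have gradients $\mathcal O(\theta)$ and Hessians $\mathcal O(1)$. Also $|X|\lesssim\theta^2$ and $|X'|\lesssim\theta^2\gamma$. So the second and third terms have Hessians $\mathcal O(1+\theta^2\gamma)$. ∎

**Lemma 7** *The solution set of $F$ is $\mathcal S$, and $F$ satisfies RSI with a constant $\nu_0\gtrsim1-\lambda^2$.*

*Proof* At a given point, let $\partial$ denote the derivative in the direction from its projection onto $\mathcal S$ to the point. Put $\bar R=R+\frac1n\sum_iH_i$.

*Signs.* The function $\bar R$ is convex and vanishes on $\mathcal S_x\times\mathcal S_p$, so $\partial\bar R\ge\bar R$. Since $\partial d_x^2=2d_x^2$, $\partial d_p^2=2d_p^2$ and $\partial\xi_{i1}=\xi_{i1}-1$, we have $\partial A,\partial C,\partial X\le0$.

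Let $(y',z')$ be the projection of $(y,z)$ onto the polygon $\mathcal S_p$. Then

$$(u_y,u_z):=(y-y',z-z')=-t(\delta,1)+b, \tag{11}$$

where $t\ge0$ and $b$ is in the normal cone of $B$ at $(y',z')$. Thus $u_y>0$ forces $y>1$, and $u_z>0$ forces $z>5\delta$. In both cases $Y=G=1$ nearby. Since $Y$ and $G$ are nondecreasing in $y$ and $z$, we always have $\partial Y,\partial G\le0$.

All of $A,C,X,Y,G$ are nonnegative. Therefore
$$\partial F\ge\sum_j\lambda^{2j}T^j,\qquad T^j=\bar R^j+A^{j-1}|\partial Y^j|+G^j|\partial X^j|+\lambda^2A^j|\partial C^j| .$$

*Distances.* Raise each $\xi_{il}$ by
$$(1-\xi_{i1})_++\sum_{k<l}\Big(\xi_{ik}-\xi_{i,k+1}-\frac1{2M}\Big)_+$$
and then truncate at $1$. The result lies in $\mathcal S_x$. By Cauchy–Schwarz, $d_x^2\lesssim\bar R+\frac{\theta^2}n\sum_i(1-\xi_{i1})_+^2$. The terms with $\xi_{i1}<-2$ are controlled by $R$, so

$$d_x^2\lesssim\bar R+\theta^2,\qquad d_x^2\lesssim\bar R+|\partial X|. \tag{12}$$

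If $(\bar y,\bar z)$ is the projection of $(y,z)$ onto $B$, then

$$d_p\le d_B+(\delta\varphi(\bar y)-\bar z)_+\le d_B+2\delta\varphi(\bar y). \tag{13}$$

In particular, $d_x^2+d_p^2\lesssim\bar R+\delta^2$ at every stage.

*A stage with $A^{j-1}=1$.* We claim that $T\gtrsim d_x^2+d_p^2$. This is clear if $\bar R\ge1$. So assume $\bar R<1$, which gives $y\ge-2$. Put $\rho=\delta\varphi(y)-z$. Feasibility of $(y',z')$ gives $\rho\le-u_z-\delta u_y\le2d_p$.

(i) *If $y\le1-\lambda/2$, then $T\gtrsim d_p^2$.* We may assume $d_p>6d_B$. By (13), $d_p\le3d_B+\rho_+$, so $\rho\ge d_p/2$. Also $d_p\lesssim\delta\varphi$ and $1-y\ge\varphi/3$, where $\varphi=\varphi(y)$.

It follows that $-u_z\ge\rho-\delta d_p\ge d_p/4$. The lower face of $B$ does not meet $\mathcal S_p$, so $t\ge d_p/4$ in (11). Considering the cases $y'<1$ and $y'=1$ gives $-u_y\ge\min\{\delta d_p/4,\,1-y\}$.

If $z\ge\delta\varphi/2$, the derivative in $z$ gives
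$$|\partial Y|\gtrsim\varphi^2\cdot\frac\rho{\delta\varphi}\cdot\frac{d_p}{\delta\varphi}\gtrsim d_p^2 .$$
Otherwise $1-Z\ge7/9$, and the derivative in $y$ gives $|\partial Y|\gtrsim\varphi\min\{\delta d_p,\varphi\}\gtrsim d_p^2$.

(ii) *Always $T\gtrsim d_x^2$.* If $y\ge1/2$ or $z\ge\delta\varphi/2$, then $G\ge2/9$ and (12) applies. Otherwise $d_p\ge\rho/2\ge\delta/8$. Then (i) gives $T\gtrsim\delta^2\ge\theta^2$, and (12) applies again.

(iii) *If $y>1-\lambda/2$, then $T\gtrsim d_p^2$.* Again assume $d_p>6d_B$. Then (13) gives $d_p\le4\theta$. If $d_x>\theta/12$, use (ii). Otherwise $A^j=1$, and $\lambda^2|\partial C|\gtrsim\lambda^2d_p^2/\theta^2\ge d_p^2$. This proves the claim.

*Summation.* Let $J$ be the first stage with $d_x>\theta/12$. If there is none, the claim covers every stage. Otherwise it covers all $j\le J$. For later stages we use $d_x^2+d_p^2\lesssim T+\delta^2$ and
$$\sum_{j>J}\lambda^{2j}\delta^2\le\frac{\lambda^{2J}\theta^2}{1-\lambda^2}\lesssim\frac{\lambda^{2J}T^J}{1-\lambda^2}.$$
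Hence $\partial F\gtrsim(1-\lambda^2)\operatorname{dist}(\cdot,\mathcal S)^2$. Finally, $F$ is constant on $\mathcal S$. Integrating along projection segments shows that $F$ is larger elsewhere. ∎

### 5.3 Randomized algorithms

Let $U$ have $N=K(nM+2)$ orthonormal columns in $\mathbb R^d$. Let $L_0\ge\nu_0$ be the smoothness bound of Lemma 6. For a radius $\varrho$ and an absolute constant $C_1$, define

$$f_i(w)=\Big[1-\psi\Big(\frac{\|w\|^2}{16\varrho^2}\Big)\Big]F_i(U^Tw)+C_1L_0(\|w\|-\varrho)_+^2. \tag{14}$$

**Lemma 8** *For large $C_1$ and all sufficiently large $\varrho$, independently of $d$ and $U$, the $f_i$ satisfy the bounds of Lemma 6. Their average $P$ satisfies RSI with constant $\nu_0/4$ and has the convex solution set $W=\{w:\|w\|\le\varrho,\ U^Tw\in\mathcal S\}$.*

*Proof* Let $p$ be the projection of $w$ onto $W$. The derivative of $(\|w\|-\varrho)_+^2$ along $w-p$ is at least $2(\|w\|-\varrho)_+^2$.

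Suppose first that $\|w\|\ge2\varrho$. The cutoff vanishes for $\|w\|\ge4\varrho$. So for large $\varrho$, the first term of (14) has gradient $\mathcal O(L_0\|w\|)$ and Hessian $\mathcal O(L_0)$. The Hessian of the second term is at least $C_1L_0I$. For large $C_1$, the total Hessian is positive semidefinite and the secant inequality holds here.

For $\|w\|<2\varrho$ the cutoff equals $1$, and the curvature bounds are immediate. Put $\epsilon=\max_{s\in\mathcal S}\|s\|/\varrho<1$. The optimality conditions for $p$ give
$$w-p=Uu+tp/\varrho,$$
where $u$ is normal to $\mathcal S$ at $U^Tp$, $t\ge0$, and $t=0$ unless $\|p\|=\varrho$.

The point $U^Tw$ is within $\epsilon t$ of $U^Tp+u$, whose projection onto $\mathcal S$ is $U^Tp$. Moreover, $(\|w\|-\varrho)_+\ge t-\epsilon\|u\|$. Lemma 7 and smoothness now give
$$\langle\nabla P(w),w-p\rangle\ge\big(\nu_0-\mathcal O(L_0\epsilon)\big)(\|u\|^2+t^2)\ge\frac{\nu_0}4\|w-p\|^2$$
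for large $\varrho$. Since $P$ is constant on $W$, this is its solution set. ∎

Put $\Lambda_*=\min\{n_\tau^{1/2},n_\tau^{1/3}\}$.

**Theorem 4** *There are absolute constants $C_2$ and $\varepsilon_0>0$ with the following property. Let $n\ge1$, $C_2\nu\le\tau\le L$ and $\varepsilon\le\varepsilon_0$. Suppose that a randomized algorithm returns an $\varepsilon$-accurate point with at most $T$ queries in expectation, on every instance of Assumption 1 with $q_i=1/n$, in every dimension. Then*

$$T\gtrsim n+\frac{n\log(1/\varepsilon)}{\log(1+\Lambda_*/\kappa_\tau)}. \tag{15}$$

*Proof* First take $f_i(w)=\frac\nu2\|w-na_i\mathbf e_i\|^2$ on $\mathbb R^n$, with independent random signs $a_i$. The minimizer is $a$. Each unqueried index contributes at least $1$ to the expected squared error. Hence $T\ge(1-\varepsilon)n$.

*Parameters.* Put $n_*=\max\{1,n_\tau\}^{1/3}$, $v=C_2n_*/\kappa_\tau$ and $\lambda^2=(1+v)^{-3}$.

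- If $n_\tau\le1$, take $M=\lfloor n_\tau^{-1/2}\rfloor$, $\gamma=1$ and $\delta=1/4$.
- If $n_\tau>1$, take $M=1$, $\delta=\min\{1/4,(\lambda\sqrt{n_\tau})^{-1/3}\}$ and $\gamma=\sqrt{n_\tau}/\theta$.

In both cases $\tau_0\lesssim1+n_*/(1+v)$ and $nM^2/\gamma\le(L/\tau)\tau_0$. Since $1-\lambda^2\ge v/(1+v)$,
$$\frac{\tau_0}{\nu_0}\lesssim1+\frac{1+n_*}v\le1+\frac{2\kappa_\tau}{C_2}\le\frac{3\kappa_\tau}{C_2}.$$
Multiply (14) by $4\nu/\nu_0$. For large $C_2$, Lemmas 6–8 show that the result satisfies Assumption 1 with the given $L,\tau,\nu$.

*Information.* Let $T'=\lfloor4T\rfloor$. Truncate or pad the run to exactly $T'$ queries, and regard the output as query $T'+1$. Divide the queries into phases of length $\lfloor nM/2\rfloor+1$. The output lies in a phase $J\le1+8T/(nM)$. Choose $K\ge J$ with $\lambda^{2(K-J+1)}\le1/2$, and draw $U$ uniformly.

Consider a simulated oracle that reveals columns of $U$ as follows. At the start of phase $j$, it reveals all columns of earlier stages and the column of $y^j$. On a query with index $i$, it reveals the first unrevealed column of chain $i$ in stage $j$, if there is one. It then answers using the scaled function (14) with the unrevealed columns replaced by zero.

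Call a query $w$ *blind* if $\|w\|>4\varrho$, or if all coordinates of $U^Tw$ that were unrevealed before the query satisfy
$$|y|<\tfrac14,\qquad |z|<\tfrac\theta4,\qquad |\xi_{il}|<\tfrac1{4M}.$$
The two oracles agree at blind queries. This is clear if $\|w\|>4\varrho$. Otherwise, consider a query in phase $j$. At least half of the $x$-coordinates of each stage $k\ge j$ are unrevealed, so

$$(d_x^k)^2\ge\theta^2/32\qquad(k\ge j). \tag{16}$$

Near the query we therefore have $A^k=0$, $Y^k=\pi(y^k)$ and $G^k=\psi(y^k)$ for $k\ge j$. For $k>j$ we also have $\psi(y^k)=0$. The penalty $R$ is locally independent of the unrevealed coordinates. Among those coordinates, $H_i$ and
$$X^j+N_i^j=\theta^2\ell(\xi^j_{i1})+(X')^j$$
depend only on the one being revealed. This proves the agreement.

Fix the random seed of the algorithm. In the simulated run, each query is determined by the columns already revealed. Given those columns, each remaining column is uniform on the unit sphere of their orthogonal complement. Its inner product with a query of norm at most $4\varrho$ has second moment at most $16\varrho^2/(d-N)$. By Chebyshev's inequality and a union bound, all $T'+1$ queries are blind with probability at least $3/4$ when $d$ is large. On that event the real and simulated runs coincide.

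*Remaining error.* By Markov's inequality, truncation occurs with probability at most $1/4$. So the true output $\hat w$ is blind with probability at least $1/2$.

The point with $\xi_{il}=1$, $y=0$ and $z=\delta(1+\lambda)$ in each stage shows that $r(0)^2\le5\theta^2/(1-\lambda^2)$. A blind output with $\|\hat w\|>4\varrho$ has $r(\hat w)\ge r(0)$. For any other blind output, (16) gives
$$r(\hat w)^2\ge\frac{\lambda^{2J}\theta^2}{64(1-\lambda^2)}\ge\frac{\lambda^{2J}}{320}\,r(0)^2 .$$
Since $r(0)$ does not depend on $U$, we get $\varepsilon\ge\lambda^{2J}/640$. Therefore
$$1+\frac{8T}{nM}\ge\frac{\log(1/(640\varepsilon))}{3\log(1+v)} .$$

If $n_\tau>1$, then $M=1$ and $\log(1+v)\le C_2\log(1+\Lambda_*/\kappa_\tau)$. Together with $T\ge n/2$, this gives (15).

If $n_\tau\le1$, then $v\le1$, and the right side exceeds $2$ for small $\varepsilon_0$. Hence $T\gtrsim nM\kappa_\tau\log(1/\varepsilon)$. This gives (15), because $M\ge1/(2\Lambda_*)$ and $\Lambda_*/\kappa_\tau\le1$. ∎

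**Corollary 3** *Let $C_2\nu\le\tau\le L$ and $\varepsilon\le\varepsilon_0\tau/L$. For the class in Theorem 4, the optimal expected query complexity equals the right side of (15), up to an absolute factor. It is attained by damped SARAH-I if $\tau\ge L/n$, and by the scheme of Theorem 3 if $\tau\le L/n$. When $\Lambda_*\le\kappa_\tau$, its order is*
$$\Big(\sqrt{n\kappa\kappa_\tau}+n^{2/3}\kappa^{1/3}\kappa_\tau^{2/3}\Big)\log\frac1\varepsilon .$$

*Proof* Here $\log(L/(\tau\varepsilon))\le2\log(1/\varepsilon)$. If $n_\tau\ge1$, then $\Lambda_1=\Lambda_*$ and Corollary 2 matches (15). If $n_\tau\le1$, then $n\kappa_\tau/\Lambda_*=\sqrt{n\kappa\kappa_\tau}$ and Theorem 3 matches (15). The last formula follows from $x/2\le\log(1+x)\le x$ on $[0,1]$. ∎

## 6 Conclusion

Under RSI with a convex solution set, the linear convergence of SARAH-I needs neither convex components nor long inner loops. With damping, the method has optimal complexity for $\tau\ge L/n$, within the range of Corollary 3. For smaller $\tau$, the optimal order is reached by a proximal scheme that is not of SARAH type. We do not know whether the bound for undamped SARAH-I is tight, and we have not optimized the absolute constants.
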